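# Qualitative Bandits with Change Points: The Limits of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the qualitative multi-armed bandit problem of Szörényi et al. (2015) when the reward distributions may change. Rewards can only be compared, and a reward is good if it lies above the best current τ-quantile. For $K$ tie-free arms and $T$ rounds, we determine, up to logarithmic factors, every optimal way in which the regret can depend on the number $S$ of changes. One change raises the minimax regret from $\sqrt{KT}$ to $K^{1/3}T^{2/3}$, and $S$ changes raise it to $(KS)^{1/3}T^{2/3}$. In contrast to value-based bandits, no learner attains the minimax rate for all $S$, but adaptation is possible in a sharply delimited range. For fixed $K$, one learner can be rate-optimal for two polynomially separated numbers of changes $S_1<S_2$ if and only if $S_1\ge T^{1/4}$ and $S_2\le\sqrt{S_1T}$. Over all $S\ge1$, the price of not knowing $S$ is a factor $T^{1/12}$.

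## 1. Introduction

In a multi-armed bandit problem, a learner selects one of $K$ arms in each of $T$ rounds and sees the reward of that arm only. Often the reward is a judgement, such as a patient's report of pain, which can be ranked against other judgements but cannot be averaged. For such feedback, Szörényi et al. (2015) introduced the *qualitative* bandit problem. The highest τ-quantile among the arms separates good rewards from bad ones, and the regret counts the good rewards that the learner misses. They obtained logarithmic regret on each fixed instance. They also showed, using arms with atoms, that the worst-case regret is linear.

Their regret has a feature that the usual one lacks. Because the standard for "good" is set by the arms themselves, a tiny improvement in an arm that is *not* being played can make every reward of the played arm bad. This remains true without atoms. If the arms never change, the learner can rule out this danger once and for all. If they may change, it has to keep checking, and a change too faint to detect can cost a constant in every round.

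We therefore ask what changes cost in a qualitative bandit, and whether the learner must know how many to expect. For numerical rewards the answers are known: the regret is of order $\sqrt{KST}$, and knowledge of $S$ is unnecessary. Both answers turn out to be different here.

After reviewing related work (Section 2) and fixing the setting (Section 3), we give a comparison-based algorithm with one parameter and bound its regret for all $S$ at once (Section 4). We then show that every learner is matched, simultaneously for all $S$ and up to logarithmic factors, by some value of that parameter (Section 5). The rates and thresholds in the abstract follow from these two theorems.

## 2. Related Work

Later work on quantile bandits has mostly kept the arms stationary. Nikolakakis et al. (2021) and Howard & Ramdas (2022) sharpen the sample complexity of identifying the best quantile. Cassel et al. (2018) study regret under general risk criteria, including value-at-risk measured on a numerical scale. Xu et al. (2019) keep qualitative feedback but use duelling criteria. We know of no earlier bounds for the regret of Szörényi et al. under changes.

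For value-based bandits with $S\ge1$ changes, Exp3.S has regret $\widetilde O(\sqrt{KST})$ when $S$ is known (Auer et al., 2002). Auer et al. (2019) and Chen et al. (2019) remove this knowledge, and we borrow from the former the idea of probing inferior arms at random times. Wei & Luo (2021) give a general reduction for optimistic algorithms. It needs the effect of a change on the regret to be controlled by the size of the change, which fails here.

Garivier & Moulines (2011) show that low stationary regret forces high regret under changes, and our Lemma 6 adapts their argument. Zhang et al. (2026) find a gap between zero changes and one change for satisficing regret. A similarly one-sided loss occurs in pricing against a moving valuation (Paes Leme et al., 2021). Polynomial costs of adaptation are known for unknown smoothness (Hadiji, 2019) and for switching regret against adaptive adversaries (Marinov & Zimmert, 2021). Our environments have finitely many arms and are fixed in advance.

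The closest analogue of our adaptation range is in statistics. Honest confidence balls have a radius of order at least $n^{-1/4}$ in an unrestricted model (Li, 1989), and they adapt only over a limited range of smoothness (Cai & Low, 2006; Robins & van der Vaart, 2006). We use three ideas from nonparametric statistics: tests based on squared wavelet coefficients (Spokoiny, 1996), variance estimates from successive differences (Rice, 1984), and lower bounds through random alternatives (Ingster & Suslina, 2003).

## 3. Qualitative Bandits with Change Points

The level $\tau\in(0,1)$ and the integers $2\le K\le T$ are known to the learner, which may be randomized. An *environment* is an array $(F_{t,k})$ of cumulative distribution functions (CDFs) on an ordered scale, which we identify with the real line. In round $t$ the learner chooses an arm $k_t$ and receives a fresh reward with CDF $F_{t,k_t}$. A *change* is a pair $(t,k)$ with $F_{t,k}\ne F_{t+1,k}$. It lies *inside* a set of rounds if that set contains both $t$ and $t+1$.

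We assume that all CDFs are continuous, since with ties the worst-case regret is linear even without changes (see, however, Remark 2). Nothing is assumed about densities.

### 3.1. Regret and Thresholds

Szörényi et al. call a reward good if, for some $\tau'>\tau$, it is at least the highest $\tau'$-quantile of the arms. Equivalently, the good rewards of round $t$ are
$$L_{\tau,t}=\{x:\min_kF_{t,k}(x)>\tau\}=(x_t^*,\infty).$$
By continuity, $\min_kF_{t,k}(x_t^*)=\tau$. The best arm thus yields a good reward with probability $1-\tau$, and the immediate regret of arm $k$ is
$$\rho_{t,k}=F_{t,k}(x^*_t)-\tau\in[0,1-\tau].$$

**Definition 1.** The *regret profile* of a learner is the function $R(S)=\sup\mathbf E\sum_{t=1}^T\rho_{t,k_t}$, where the supremum is over environments with at most $S$ changes.

The learner does not know $x_t^*$ and will work with a substitute $y$. We call round $t$ *exposed* at $y$ if $F_{t,j}(y)\le\tau$ for some arm $j$.

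**Proposition 1.** *For every $t$, $k$ and $y$,*
$$\rho_{t,k}\le F_{t,k}(y)-\tau+\mathbb I\{t\text{ is exposed at }y\}.$$

*Proof.* If $t$ is exposed, the right-hand side is at least $1-\tau$. Otherwise $y>x_t^*$, and $F_{t,k}$ is nondecreasing. □

The learner can track the first term by counting its rewards below $y$. The difficulty lies in the second term.

**Example 1.** This is a tie-free version of Example 3 of Szörényi et al. Arm 1 is *safe*: its reward is uniform on $(1,2)$. Each arm $k\ge2$ is *risky*: its reward is uniform on $(0,1)$ with probability $p_{t,k}\in[\tau,1]$, and uniform on $(2,3)$ otherwise. If all $p_{t,k}>\tau$, then $x_t^*=1+\tau$. If some $p_{t,k}=\tau$, then $x_t^*=2$. Hence
$$\rho_{t,k}=p_{t,k}-\tau\quad(k\ge2),\qquad \rho_{t,1}=(1-\tau)\,\mathbb I\{p_{t,k}=\tau\text{ for some }k\ge2\}.\tag{1}$$

## 4. Achievable Regret: A Monitoring Algorithm

The optimal profiles are indexed by a margin $\epsilon$, which is the regret per round that the learner accepts when nothing changes.

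**Definition 2.** For $\epsilon\in(0,1]$, let $H(\epsilon,0)=0$ and
$$H(\epsilon,S)=\frac K{\epsilon^2}+\frac S\epsilon+\min\left\{\frac S{\epsilon^2},\Big(\frac{K^2ST}{\epsilon^4}\Big)^{1/3}\right\}\qquad(S\ge1).$$
For all $S\ge0$, let
$$\Phi(\epsilon,S)=\min\left\{T,\ \epsilon T+(KS)^{1/3}T^{2/3}+H(\epsilon,S)\right\}.$$

The three terms of $H$ correspond to three ways of hiding harmful changes, described in Example 2 below.

### 4.1. The QMON Algorithm

Let $\ell$ be the smallest power of two with $\ell\ge32\ln T$, so that $\ell\ge32$. All margins are powers of $1/2$, and we put $m(\Delta)=\ell/\Delta^2$. For an empirical CDF $\widehat F$, let $\widehat Q(q)=\inf\{x:\widehat F(x)\ge q\}$, which is $+\infty$ for $q>1$.

Algorithm 1 is a batched relative of the QUCB algorithm of Szörényi et al. It returns a threshold $y$, an arm $\widehat k$ to exploit, and margins $\Delta_k$ that estimate $F_{t,k}(y)-\tau$ up to constant factors.

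**Algorithm 1** CALIBRATE(ε)

```
1: Δ_k = 1 and u_k = +∞ for every arm k
2: loop
3:     k = smallest index maximizing u_k
4:     if Δ_k = ε then return y = u_k, k̂ = k, and Δ_1, ..., Δ_K
5:     Δ_k = Δ_k / 2
6:     pull arm k for m(Δ_k) rounds                        ▷ a batch
7:     u_k = min{u_k, Q̂(τ + Δ_k)}             ▷ Q̂ uses this batch only
```

QMON (Qualitative Monitoring, Algorithm 2) then plays $\widehat k$ and probes the arms at random times. A probe reveals a lasting change through its average. Brief, faint changes cannot be detected individually, so QMON also pools the excess variability of all its probes.

To do so, it sets $Y_t=1$ if the reward of round $t$ is at most $y$, and $Y_t=0$ otherwise. The *dyadic subintervals* of a probe are the probe itself, its halves, their halves, and so on. Let $I$ be one of these, with $|I|\ge2$ and halves $I^-$ and $I^+$. Cut $I$ into $|I|/2$ consecutive pairs $\{t,t+1\}$ and define
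$$A_I=\frac{\sum_{t\in I^-}Y_t-\sum_{t\in I^+}Y_t}{\sqrt{|I|}},\qquad V_I=\frac1{|I|}\sum_{\text{pairs}}(Y_t-Y_{t+1})^2,\qquad Z_I=\min\{A_I^2,\ell\}-V_I.$$
We call $Z_I$ the *score* of $I$. Subtracting $V_I$ removes the sampling variance. The truncation at $\ell$ keeps one large change from being mistaken for many small ones. Finally, let $b_v=\ell^{3/2}\sqrt{T/v}$.

**Algorithm 2** QMON(ε₀), stopped after round $T$

```
 1: round ε₀ up to a power of 1/2
 2: for ε = ε₀, 2ε₀, 4ε₀, ... do                           ▷ a stage
 3:     if ε > 1 − τ then pull arm 1 in all remaining rounds
 4:     m = m(ε);  r = ε³T/K;  f = 0;  W_v = 0 for v = 2, 4, ..., m
 5:     CALIBRATE(ε)
 6:     loop                               ▷ a block: the next m rounds
 7:         draw an arm k uniformly
 8:         cut the block into intervals of length m(Δ_k)
 9:         draw one of them, J, uniformly                 ▷ the probe
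10:         pull k on J, and k̂ on the rest of the block
11:         for each dyadic subinterval I of J with v = |I| ≥ 2:
                add Z_I to W_v
12:         if Σ_J Y_t < (τ + Δ_k/2)|J|  or  Σ_block Y_t > (τ + 6ε)m
                then the block fails, and f = f + 1
13:         if f > r  or  W_v > ℓr + b_v for some v
                then go to the next stage
14:         if the block failed then CALIBRATE(ε)
```

With high probability, a stage is left only if there really are more than $r$ changes. The margin therefore stops growing once it reaches $(KS/T)^{1/3}$.

### 4.2. Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\epsilon_0\in[\sqrt{K/T},1]$, the profile of* QMON$(\epsilon_0)$ *satisfies*
$$R(S)\le C\,(\ln T)^3\,\Phi(\epsilon_0,S)\qquad\text{for all }S\ge0.$$

Appendix A contains the proof.

**Remark 1.** QMON uses rewards only through comparisons. The lower bounds below also apply to learners that see numerical values.

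**Remark 2.** On a scale with ties, QMON can break them with independent uniform labels. A bad reward stays bad on the refined scale. Theorem 1 therefore bounds the sum over rounds of the amount, if any, by which the played arm's probability of a bad reward exceeds $\tau$. The lower bounds hold for this quantity on a scale with three grades: collapsing each interval of Example 1 to a point preserves (1).

## 5. Unavoidable Regret

We first describe informally where the terms of $H$ come from.

**Example 2** (Example 1 continued). Let every risky arm have parameter $\tau+8\epsilon$. A learner with $R(0)\le\epsilon T$ must then play the safe arm most of the time. This can be exploited in three ways.

(a) *One drop.* One parameter drops to $\tau$ at an unknown time. It takes about $K/\epsilon^2$ rounds to notice.

(b) *A masked drop.* One parameter drops to $\tau$, but jumps to $1$ in a random fraction of order $\epsilon$ of the rounds. The observations have exactly their original law, and $S$ changes sustain this for about $S/\epsilon$ rounds.

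(c) *Faint dips.* Parameters dip to $\tau$ in about $S$ random windows of length $w\le1/\epsilon^2$. No single dip is visible. The dips become jointly visible only when $S^2w^3\epsilon^4$ reaches about $K^2T$, and they cost about $Sw$.

**Theorem 2.** *There is $c>0$, depending only on $\tau$, with the following property. For any learner, let $\epsilon=\max\{R(0)/T,\sqrt{K/T}\}$. Then*
$$R(S)\ge\frac{c}{\ln T}\,\Phi(\epsilon,S)\qquad\text{for all }S\ge0.$$

Appendix B contains the proof. Together, the theorems show that for every learner there is an $\epsilon$ such that the profile of QMON$(\epsilon)$ is nowhere larger by more than a factor $O(\ln^4T)$.

### 5.1. Minimax Rates and Adaptation

**Corollary 1.** *Up to logarithmic factors and constants depending on $\tau$, the minimax regret is $\sqrt{KT}$ for $S=0$ and $\min\{T,(KS)^{1/3}T^{2/3}\}$ for $S\ge1$. A learner that attains the first rate has $R(1)$ of order $T$, up to the same kind of factors.*

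*Proof.* Theorem 2 gives the lower bounds, and its term $K/\epsilon^2$ gives the last claim. In Theorem 1, take $\epsilon_0=\sqrt{K/T}$ for $S=0$. For $S\ge1$, take $\epsilon_0=\min\{1,(KS/T)^{1/3}\}$ and use $H(\epsilon,S)\le3KS/\epsilon^2$. □

Now fix $K$ and $\tau$, and let $T\to\infty$. Call a learner *rate-optimal at* $s\in[0,1)$ if $R(\lceil T^s\rceil)\le T^{(2+s)/3+o(1)}$.

**Corollary 2.** *Let $0\le s_1<s_2<1$. Some learner is rate-optimal at both $s_1$ and $s_2$ if and only if*
$$s_1\ge\tfrac14\qquad\text{and}\qquad s_2\le\tfrac{1+s_1}2.$$
*In that case,* QMON$(T^{(s_1-1)/3})$ *is rate-optimal throughout $[s_1,s_2]$.*

*Proof.* Suppose $\epsilon=T^{\beta-1+o(1)}$ with $\beta\in[1/2,1]$. For the $\epsilon$ of Theorem 2, this holds along a subsequence of horizons. The term $K/\epsilon^2$ is then dominated, and the exponent of $\Phi(\epsilon,\lceil T^s\rceil)$ is
$$\min\left\{1,\ \max\left\{\beta,\ \tfrac{2+s}3,\ s+1-\beta,\ \min\left\{s+2-2\beta,\ \tfrac{s+5-4\beta}3\right\}\right\}\right\}.$$
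For $s<1$, this equals $(2+s)/3$ exactly when
$$\max\left\{\tfrac{1+2s}3,\ \min\left\{\tfrac{2+s}3,\tfrac34\right\}\right\}\le\beta\le\tfrac{2+s}3.\tag{2}$$
The right inequality at $s_1$ and the left one at $s_2$ force the two stated conditions. Conversely, under these conditions $\beta=(2+s_1)/3$ satisfies (2) on all of $[s_1,s_2]$. □

**Corollary 3.** *The smallest achievable value of $\sup_{S\ge1}R(S)/\min\{T,S^{1/3}T^{2/3}\}$ is $T^{1/12+o(1)}$. It is attained by* QMON$(T^{-1/4})$.

*Proof.* We have $\Phi(T^{-1/4},S)=O(\min\{T,\ T^{3/4}+S^{1/3}T^{2/3}+ST^{1/4}\})$. Both $T^{3/4}$ and $\min\{T,ST^{1/4}\}$ are at most $T^{1/12}S^{1/3}T^{2/3}$, which gives the upper bound. Conversely, apply Theorem 2 at $S=1$ and at $S=\lceil\epsilon T\rceil$. Up to logarithmic factors, the two ratios are at least $\epsilon T^{1/3}$ and $\epsilon^{-1/3}$. The larger of these is at least $T^{1/12}$. □

## 6. Conclusion

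We have determined the optimal regret profiles of tie-free qualitative bandits with change points. Changes are polynomially more expensive than with numerical rewards, because an undetectable change can move the standard by which all arms are judged. For fixed $K$, a learner tuned optimally for polynomially fewer than $T^{1/4}$ changes is suboptimal for every polynomially larger number in the sublinear range. From $T^{1/4}$ on, pooling faint evidence permits adaptation up to the geometric mean of the tuned number and the horizon.

The upper and lower bounds differ by a factor $\ln^4T$, and we have not determined the dependence on $\tau$. The corresponding question for gradual drift remains open.

# Supplementary Material

We use two standard concentration inequalities. The empirical CDF of $n$ independent draws from $F$ satisfies (Massart, 1990)
$$\mathbf P(\|\widehat F-F\|_\infty>a)\le2e^{-2na^2}.\tag{3}$$
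If a martingale starts at $M_0=0$ and each increment lies, given the past, in an interval of length $d$, then the Azuma–Hoeffding inequality gives
$$\mathbf P\big(\max_{i\le n}|M_i|\ge a\big)\le2e^{-2a^2/(nd^2)}.\tag{4}$$

## A. Analysis of QMON

Fix an environment with at most $S$ changes. In this appendix, $O(\cdot)$ hides absolute constants. Rounding $\epsilon_0$ up multiplies $\Phi$ by at most 2, so we assume that $\epsilon_0$ is a power of $1/2$.

For the analysis, extend the environment beyond round $T$ without changes, and let the calibration or block in progress finish. A calibration has at most $K\log_2(1/\epsilon)\le K/\epsilon^2\le T$ batches, so there are at most $2T$ batches and blocks in all. A block is *full* if it ends by round $T$. This is known when the block starts.

### A.1. Calibration

A calibration pulls arm $k$ at most $\frac43m(\Delta_k)$ times, where $\Delta_k$ is the returned margin. It therefore lasts at most $\frac43Km$ rounds. Call a batch with margin $\Delta$ and no change inside it *accurate* if its empirical CDF is uniformly within $\Delta/4$ of the true one.

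**Lemma 1.** *Suppose that the CDFs equal $F_1,\dots,F_K$ throughout a calibration with $\epsilon\le1-\tau$, and that all its batches are accurate. Then*
$$\tau+\tfrac34\Delta_k\le F_k(y)\le\tau+\tfrac52\Delta_k\qquad\text{for all }k.\tag{5}$$

*Proof.* Consider a batch of arm $k$ with margin $\Delta$, and let $x=\widehat Q(\tau+\Delta)$. If $x$ is finite, then $\widehat F(x-)\le\tau+\Delta\le\widehat F(x)$. Accuracy and continuity give $\tau+\frac34\Delta\le F_k(x)\le\tau+\frac54\Delta$. If $x=+\infty$, the upper bound still holds, with $F_k(+\infty)=1$. Hence $F_k(u_k)\le\tau+\frac54\Delta_k$ at all times, and $F_k(u_k)\ge\tau+\frac34\Delta_k$ whenever $u_k$ is finite.

On return, $y=\max_ju_j$ is finite because $\tau+\epsilon\le1$. This gives the left inequality, and shows that every arm had a batch. Just before its last batch, arm $k$ had margin $2\Delta_k$ and maximized $u_k$. Since $\max_ju_j$ never increases, the right inequality follows. □

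Consider a block without changes in which (5) holds. Since $\Delta_{\widehat k}=\epsilon$ and $\Delta_km(\Delta_k)\le\epsilon m$, we have, for any probe,
$$\sum_{t\in\text{block}}\big(F_{k_t}(y)-\tau\big)\le\tfrac52\Delta_km(\Delta_k)+\tfrac52\epsilon m\le5\epsilon m.\tag{6}$$

### A.2. Scores and Exposed Rounds

Condition on the history before a block, and consider a possible probe $(k,J)$. If it is drawn, the $Y_t$ with $t\in J$ are independent Bernoulli variables with means $p_t=F_{t,k}(y)$. For a dyadic subinterval $I$, let $\theta_I$ and $z_I$ be the resulting expectations of $A_I$ and $Z_I$. Let $s_I$ be the number of changes of arm $k$ inside $I$.

**Lemma 2.** $\ \min\{\theta_I^2,1\}-s_I/|I|-T^{-2}\le z_I\le\ell\,\mathbb I\{s_I\ge1\}$.

*Proof.* By independence,
$$\mathbf EV_I=\operatorname{Var}A_I+\frac1{|I|}\sum_{\text{pairs}}(p_t-p_{t+1})^2.$$
Thus $\theta_I^2-s_I/|I|\le\mathbf E[A_I^2-V_I]\le\theta_I^2$. If $s_I=0$, then $\theta_I=0$ and so $z_I\le0$. In all cases $Z_I\le\ell$. This proves the upper bound.

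For the lower bound, suppose first that $|\theta_I|\le\sqrt\ell/2$. For $x\ge\ell$, the event $A_I^2>x$ implies $|A_I-\theta_I|>\sqrt x/2$. By (4), truncation lowers the expectation by at most
$$\int_\ell^\infty2e^{-x/2}\,dx=4e^{-\ell/2}\le T^{-2}.$$
Otherwise $|\theta_I|>2.8$. Since $\operatorname{Var}A_I\le1/4$, Chebyshev's inequality gives $|A_I|\ge1.8$ with probability at least $3/4$. As $V_I\le1/2$, we get $z_I\ge\frac34(1.8)^2-\frac12>1$. □

Fix a power of two $w\ge1$, which appears only in the analysis. Define
$$a_{k,J}=\mathbb I\Big\{\frac1{|J|}\sum_{t\in J}p_t<\tau+\frac{\Delta_k}4\Big\},\qquad \Theta_{k,J}=\sum_{I:\,|I|>w}\min\{\theta_I^2,1\},$$
where the sum runs over dyadic subintervals of $J$.

**Lemma 3.** $\ \#\{t\in J:p_t\le\tau\}\le|J|\big(a_{k,J}+\min\{1,\Theta_{k,J}\}\big)+ws_J$.

*Proof.* We may assume that $a_{k,J}=0$ and $\Theta_{k,J}<1$. Then $\Theta_{k,J}=\sum_{|I|>w}\theta_I^2$. Cut $J$ into cells of length $w'=\min\{w,|J|\}$. The $\theta_I$ are the orthonormal Haar coefficients of $(p_t)_{t\in J}$, so Parseval's identity gives
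$$\sum_{\text{cells}}w'(\bar p_{\text{cell}}-\bar p_J)^2=\Theta_{k,J},$$
where bars denote averages.

Cells with a change of arm $k$ inside them cover at most $ws_J$ rounds. Any other cell containing a round with $p_t\le\tau$ contributes at least $w'\Delta_k^2/16$ to the sum. Such cells therefore cover at most $16\Theta_{k,J}/\Delta_k^2\le|J|\Theta_{k,J}$ rounds. □

### A.3. False Alarms

**Lemma 4.** *There is an event $\mathcal E$ of probability $1-O(T^{-3})$ on which the following hold.*

1. *Every batch without a change inside it is accurate.*
2. *At most $S$ blocks fail.*
3. *After every full block, $|W_v-\sum z_I|\le b_v$ for all $v$. The sum runs over the intervals of length $v$ scored so far in the current stage.*
4. *No stage with $r\ge S$ is left before round $T$.*

*Proof.* By (3), a batch without changes is inaccurate with conditional probability at most $2e^{-\ell/8}\le2T^{-4}$. By (4), (5) and (6), a block without changes in which (5) holds fails with conditional probability at most $2e^{-\ell/8}+2e^{-2\ell}$. Exclude these events for all batches and blocks, at a total cost of $O(T^{-3})$. This gives item 1.

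By Lemma 1, every failed block now has a change inside the period from the start of the latest calibration to the end of the block. Different failed blocks have disjoint periods, which gives item 2.

For a fixed stage and length $v$, list in time order the at most $T/v$ intervals scored in full blocks. A probe is drawn before the rewards of its block. Hence the $Z_I-z_I$ are martingale differences, each with a range of length at most $2\ell$. By (4), item 3 fails for this stage and length with probability at most $2e^{-\ell/2}\le2T^{-16}$. There are at most $T^2$ relevant pairs of stage and length.

Finally, scored intervals of equal length are disjoint, so at most $S$ of them contain a change. Lemma 2 and item 3 give $W_v\le\ell S+b_v$. Together with item 2, this shows that line 13 is not triggered when $r\ge S$. □

### A.4. The Cost of a Stage

**Lemma 5.** *If $S\ge1$, the expected regret incurred in the stage with margin $\epsilon$ is $O\big(\ell^3(\epsilon T+H(\epsilon,S))\big)$.*

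*Proof.* If $\epsilon>1-\tau$, the regret is at most $\epsilon T$. Otherwise the stage has at most $r+1$ failed blocks, at most $r+1$ calibrations, and at most one block that is not full. The calibrations and that block cost
$$O\big(Km(r+1)\big)=O\big(\ell(\epsilon T+K/\epsilon^2)\big).\tag{7}$$

From now on, sums run over the full blocks of the stage, and we apply Proposition 1 with the current threshold. Whether a round belongs to such a block is known before its reward is drawn. By line 12,
$$\mathbf E\sum_t\big(F_{t,k_t}(y)-\tau\big)=\mathbf E\sum_t(Y_t-\tau)\le6\epsilon T+m(r+1),$$
which is also bounded by (7).

It remains to count exposed rounds. The probe $(k,J)$ is drawn with probability $|J|/(Km)$. Summing Lemma 3 over all possible probes and all blocks gives
$$\mathbf E\,\#\{\text{exposed rounds}\}\le Km\,\mathbf E\sum_{\text{blocks}}\big(a+\min\{1,\Theta\}\big)+wS,\tag{8}$$
where $a$ and $\Theta$ refer to the probe actually drawn. If $a=1$, the block fails with probability at least $1-2e^{-\ell/8}\ge1/2$. Hence $\mathbf E\sum a\le2(r+1)$.

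The last full block contributes at most 1 to $\sum\min\{1,\Theta\}$. When that block starts, every counter satisfies $W_v\le\ell r+b_v$. On $\mathcal E$, the $z_I$ of length $v$ from the earlier blocks therefore sum to at most $\ell r+2b_v$. At most $T$ intervals are scored, so Lemma 2 gives, on $\mathcal E$,
$$\sum_{\text{blocks}}\min\{1,\Theta\}\le2+\sum_{w<v\le m}\Big(\ell r+2b_v+\frac1v\sum_{\text{blocks}}s_J\Big),$$
where $v$ runs over powers of two.

Outside $\mathcal E$, the left-hand side is at most $T$. The probed arm is uniform, so $\mathbf E\sum s_J\le S/K$. If full blocks exist, then $m\le T$, and there are at most $\ell$ values of $v$. Summing the geometric series gives
$$\mathbf E\sum_{\text{blocks}}\min\{1,\Theta\}=O\left(1+\ell^2r+\mathbb I\{w<m\}\Big(\ell^{3/2}\sqrt{\frac Tw}+\frac S{Kw}\Big)\right).$$
Insert this into (8), using $Km=K\ell/\epsilon^2$ and $Kmr=\ell\epsilon T$. The expected regret of the stage is
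$$O\left(\ell^3\Big(\epsilon T+\frac K{\epsilon^2}\Big)+wS+\mathbb I\{w<m\}\,\frac{\ell^3}{\epsilon^2}\Big(K\sqrt{\frac Tw}+\frac Sw\Big)\right).$$

For $w=m$, the terms involving $w$ total $\ell S/\epsilon^2$. Alternatively, take $w\in[w_0,2w_0)$ with
$$w_0=\max\left\{\frac1\epsilon,\Big(\frac{K\sqrt T}{S\epsilon^2}\Big)^{2/3}\right\}.$$
These terms then total $O\big(\ell^3(S/\epsilon+(K^2ST/\epsilon^4)^{1/3})\big)$. The better of the two choices proves the lemma. □

### A.5. Proof of Theorem 1

Let $S=0$. On $\mathcal E$, there is one stage and one calibration, and (5) holds. No round is exposed, so arm $k$ has regret at most $F_k(y)-\tau\le\frac52\Delta_k$. The calibration thus costs at most $\frac{10}3K\ell/\epsilon_0$. By (6), the blocks cost at most $5\epsilon_0(T+m)$. Since $K/\epsilon_0\le\epsilon_0T$, the total is $O(\ell\epsilon_0T)$. The complement of $\mathcal E$ contributes $O(1)$.

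Let $S\ge1$, and let $\bar\epsilon$ be the first margin with $r\ge S$ or $\epsilon>1-\tau$. Then $\bar\epsilon\le\max\{\epsilon_0,2(KS/T)^{1/3}\}$. By Lemma 4, later stages contribute $O(1)$ in expectation. Since $H(2\epsilon,S)\le H(\epsilon,S)/2$, summing Lemma 5 up to $\bar\epsilon$ gives
$$O\big(\ell^3(\bar\epsilon T+H(\epsilon_0,S))\big).$$
The regret is also at most $T$, and $\ell\le64\ln T$. The theorem follows. □

## B. Lower Bounds

All environments below have the form of Example 1. Let $\nu_g$ be the stationary one in which every risky arm has parameter $\tau+g$. We write
$$K'=K-1,\qquad g_0=\frac{1-\tau}4,\qquad\kappa=\frac2{\tau(1-\tau)}.$$
The letter $c$ denotes positive constants that depend only on $\tau$. The Kullback–Leibler divergence between risky laws with parameters $p$ and $q$ is the Bernoulli divergence, and
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\kappa(p-q)^2\qquad\text{for }q\in[\tau,\tau+2g_0].\tag{9}$$
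We also use the chain rule for this divergence and Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### B.1. One Drop

**Lemma 6.** *Let $0<g\le g_0$. Suppose that a learner makes at most $n/8$ risky pulls in expectation during $n$ rounds of $\nu_g$.*

1. *For every integer $w\in[1,n]$, some window of $w$ consecutive rounds has at most $w/4$ expected risky pulls.*
2. *Lowering one parameter to $\tau$ from a suitable round onward causes regret at least $\frac{1-\tau}2\min\{n,K'/(8\kappa g^2)\}$. If the minimum equals $n$, that round can be taken to be the first.*

*Proof.* There are $\lfloor n/w\rfloor\ge n/(2w)$ disjoint windows, which gives item 1.

Apply it with $w=\min\{n,\lfloor K'/(8\kappa g^2)\rfloor+1\}$. Some risky arm has at most $(w-1)/K'$ expected pulls in the first $w-1$ rounds of the window. Lower its parameter at the start of the window. By (9), the divergence between the two laws of the actions up to the end of the window is at most $\kappa g^2(w-1)/K'\le1/8$. Their total variation distance is thus at most $1/4$. After the drop, the window has at most $w/2$ expected risky pulls, and (1) gives item 2. □

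**Lemma 7.** *Every learner has $R(0)\ge c\sqrt{KT}$, and $R(S)\ge c\min\{T,(KS)^{1/3}T^{2/3}\}$ for $S\ge1$.*

*Proof.* Take $n=T$ and $g=\min\{g_0,\sqrt{K'/(8\kappa T)}\}$. Either the regret in $\nu_g$ exceeds $gT/8$, or Lemma 6 gives a stationary environment with regret at least $(1-\tau)T/2$. This proves the first claim.

For the second, take $M=\min\{\lceil S/2\rceil,\lfloor T/K\rfloor\}$ consecutive segments of length $n=\lfloor T/M\rfloor\ge K$, and let $g=g_0(K/n)^{1/3}$. Build the environment one segment at a time. Once the earlier segments are fixed, their history acts as internal randomness of the learner.

If using $\nu_g$ on the next segment leads to more than $n/8$ expected risky pulls, use it. Otherwise use the drop from Lemma 6, and undo it at the end of the segment unless the segment is the last. Either way, the segment costs at least $cK^{1/3}n^{2/3}$. There are at most $2M-1\le S$ changes, and the total regret is at least $c(KM)^{1/3}T^{2/3}$. □

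In the next two lemmas, we assume that
$$S\ge4,\qquad R(0)\le\epsilon T,\qquad g:=8\epsilon\le g_0.\tag{10}$$
By (1), the learner then makes at most $T/8$ expected risky pulls in $\nu_g$.

### B.2. A Masked Drop

**Lemma 8.** *Under (10), $R(S)\ge c\min\{T,S/\epsilon\}$.*

*Proof.* Let $q=g/(1-\tau)\le1/4$ and $w=\min\{T,\lfloor S/(16q)\rfloor\}\ge1$. Take a window of length $w$ as in item 1 of Lemma 6. Independently in each of its rounds, set $p_{t,2}=1$ with probability $q$, and $p_{t,2}=\tau$ otherwise. Leave all other parameters at $\tau+g$.

The mean of $p_{t,2}$ is $\tau+g$. Averaged over this random environment, the interaction therefore has the same law as in $\nu_g$. Moreover, $k_t$ is independent of $p_{t,2}$. The expected number of rounds with $k_t=1$ and $p_{t,2}=\tau$ is thus at least $(1-q)\frac34w\ge\frac9{16}w$.

If $N$ rounds have $p_{t,2}=1$, there are at most $2+2N$ changes. This exceeds $S$ only if $N>S/4$, which has probability at most $4wq/S\le1/4$. Those environments contribute at most $w/4$ to the expectation above. Hence some environment with at most $S$ changes has regret at least $\frac5{16}(1-\tau)w$. □

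### B.3. Faint Dips

**Lemma 9.** *Under (10), $R(S)\ge c\,\Gamma/\ell$, where $\Gamma=\min\{T,\ S/\epsilon^2,\ (K^2ST/\epsilon^4)^{1/3}\}$.*

*Proof.* By Lemma 7, we may assume that $T$ exceeds a constant depending on $\tau$. Let $c_1\in(0,1)$ be a sufficiently small constant depending on $\tau$, and put $w=\lfloor c_1\Gamma/(S\ell)\rfloor$. If $w=0$, then $\Gamma/\ell\le\min\{T,S/c_1\}$, and Lemma 8 applies. Otherwise,
$$Sw\ge\frac{c_1\Gamma}{2\ell},\qquad Sw\le T,\qquad w\epsilon^2\ell\le c_1,\qquad\frac{S^2w^3\epsilon^4\ell}{K^2T}\le c_1^3.\tag{11}$$

*The random environment.* Let $c_2=1/512$, $\pi=c_2Sw/(K'T)$ and $g'=g/(1-\pi)\le2g$. Cut the horizon into $\lceil T/w\rceil$ windows of length at most $w$. Independently for each window and each risky arm, set the parameter to $\tau$ (a *dip*) with probability $\pi$, and to $\tau+g'$ otherwise. The mean parameter is $\tau+g$. Let $\mathbf P_0$ be the law of the actions and rewards in $\nu_g$, and $\mathbf P_1$ their law averaged over the random environment.

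Let $\Lambda_{t,k}$ be the log-likelihood ratio of $\tau$ against $\tau+g'$ for the rewards of arm $k$ seen in the current window before round $t$. In the random environment, given the history and $k_t$, the current dips are independent, with probabilities
$$\pi_{t,k}=\frac{\pi e^{\Lambda_{t,k}}}{1-\pi+\pi e^{\Lambda_{t,k}}}.$$

*The posterior barely moves.* Each reward changes $\Lambda_{t,k}$ by at most $2\kappa g$ in absolute value. Under $\mathbf P_0$, the mean of this increment is $\mathrm{kl}(\tau+g,\tau+g')-\mathrm{kl}(\tau+g,\tau)$, whose absolute value is at most $\kappa g^2$ by (9). Put $\alpha=2\kappa g\sqrt{w\ell}$. By (11), for small $c_1$ we have $\alpha\le1/2$ and $\kappa g^2w\le\alpha/2$.

Under $\mathbf P_0$, draw in advance a list of $w$ rewards for every window and risky arm, to be used in order. There are at most $T^2$ lists. Applying (4) to each with $a=\alpha/2$ and $d=4\kappa g$ shows that
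$$\mathcal G=\{|\Lambda_{t,k}|\le\alpha\text{ for all }t,k\}\qquad\text{satisfies}\qquad\mathbf P_0(\mathcal G)\ge1-2T^{-2}.$$
The ratio $\pi_{t,k}/\pi$ lies between $1$ and $e^{\Lambda_{t,k}}$. Hence $|\Lambda_{t,k}|\le\alpha$ implies $\pi_{t,k}\ge\pi/2$ and $|\pi_{t,k}-\pi|\le2\alpha\pi$.

*The dips are not detected.* Under $\mathbf P_1$, the next reward of a risky arm $k$ has the risky law with parameter
$$\tau+(1-\pi_{t,k})g'=\tau+g+(\pi-\pi_{t,k})g'.$$
The chain rule, (9) and (11) give
$$\mathrm{KL}(\mathbf P_0,\mathbf P_1)\le4\kappa g^2T\big(4\alpha^2\pi^2+2T^{-2}\big)=O\big(\kappa^3c_1^3+\kappa/T\big).$$
For small $c_1$ and large $T$, this is at most $1/32$, so the total variation distance is at most $1/8$. Consider the event that $\mathcal G$ holds and the safe arm is pulled at least $T/2$ times. By Markov's inequality, its $\mathbf P_0$-probability is at least $3/4-2T^{-2}\ge5/8$. Its $\mathbf P_1$-probability is therefore at least $1/2$.

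*The dips are costly.* Let $D$ count the rounds in which the safe arm is pulled while some arm dips. Whenever all $|\Lambda_{t,k}|\le\alpha$ in round $t$, the conditional probability of a current dip is at least $1-(1-\pi/2)^{K'}\ge K'\pi/4$. Hence, in the random environment,
$$\mathbf ED\ge\frac{K'\pi}4\cdot\frac T2\cdot\frac12=\frac{c_2Sw}{16}.$$

The number $N$ of dips is binomial with mean $\mu\le2c_2S$. There are at most $2N$ changes, and $D\le wN$. Since $S\ge4$,
$$\mathbf E\big[D\,\mathbb I\{N>S/2\}\big]\le\frac{w\,\mathbf E[N(N-1)]}{S/2-1}\le\frac{4w\mu^2}S\le16c_2^2Sw=\frac{c_2Sw}{32}.$$
Thus some environment with at most $S$ changes has regret at least $(1-\tau)c_2Sw/32$. By (11), this is at least $c\,\Gamma/\ell$. □

### B.4. Proof of Theorem 2

By Lemma 7 and the definition of $\epsilon$, we have $c\epsilon T\le R(0)\le\epsilon T$. This settles $S=0$. Since $R(S)\ge R(0)$, it also settles the case $8\epsilon>g_0$, in which $R(0)\ge cT$.

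Let $S\ge1$ and $g=8\epsilon\le g_0$. We have $R(S)\ge c\epsilon T$, and Lemma 7 gives $R(S)\ge c\min\{T,(KS)^{1/3}T^{2/3}\}$. Lemma 6 with $n=T$ gives $R(S)\ge c\min\{T,K/\epsilon^2\}$. If $S\le3$, then $H(\epsilon,S)\le4K/\epsilon^2$, so these bounds suffice. If $S\ge4$, Lemmas 8 and 9 cover the other two terms of $H$.

Finally, $\Phi(\epsilon,S)$ is at most the sum of its five terms, each truncated at $T$, and $\ell\le64\ln T$. The theorem follows. □
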